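\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Stable Slepian--Wolf Coding: A Rank Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable encoder gives nearby codewords to source sequences that are close in Hamming distance. We ask whether such an encoder can replace random binning when the decoder has side information. For a finite-alphabet i.i.d.\ pair $(X,Y)$ with $H(X|Y)>0$, the answer is decided by the rank of the matrix $P_{XY}$. If its rows are linearly independent, then in any reliable code of rate $H(X|Y)$, changing an arbitrarily small fixed fraction of the source can flip asymptotically at least half of the codeword. If the rows are dependent, there are codes of this rate in which changing a small fraction $d$ of the source flips a fraction $O(d\log\log(1/d))$ of the codeword. If every row is a linear combination of the others, there are such codes in which changing one symbol flips a bounded number of bits. When both conditional entropies are positive, we also determine the rate region for two stable encoders.
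\end{abstract}

\section{Introduction}

Binning is the basic tool of distributed compression. By the Slepian--Wolf theorem \cite{SW}, a random bin index of rate $H(X|Y)$ describes $X^n$ to a decoder that knows $Y^n$. This index is as discontinuous as a function can be, since a change of one source symbol produces an independent index.

Prompted by the limited sensitivity of learned compressors, including those trained to perform binning \cite{OBE}, Wen and Gohari \cite{WG} call an encoder $f_n$ \emph{$(D_n,D_n')$-stable} if
\begin{equation}\label{eq:stable}
d_H(x^n,\tilde x^n)\le D_n\ \implies\ d_H\bigl(f_n(x^n),f_n(\tilde x^n)\bigr)\le D_n'
\end{equation}
for all $x^n,\tilde x^n$. (We use the Hamming metric on the source throughout.) They observe that random binning is unstable and prove converse bounds for a single source. A single source, however, can be compressed without any binning. Their arguments use the injectivity of the encoder on the correctly decoded sequences, which fails once the decoder has side information. We therefore ask: \emph{can binning itself be done stably, at the Slepian--Wolf rate?}

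For linear encoders and symmetric binary sources, there is a classical obstruction. Gallager's bound \cite{Gal}, extended by Sason and Urbanke \cite{SU}, keeps parity-check matrices of bounded density away from the Shannon limit. Without side information, the obstruction is due to linearity: Montanari and Mossel \cite{MM} constructed nonlinear Lipschitz encoders that reach the entropy for a dense set of i.i.d.\ sources. Theirs is the closest earlier work to ours. Graphs with hidden nodes also circumvent Gallager's bound \cite{PSU,WM}, but bounded degrees in such a graph do not imply \eqref{eq:stable}. A different locality requirement, imposed on the Slepian--Wolf \emph{decoder}, is studied in \cite{VCT}. There the answer depends on the support of $P_{XY}$.

In our problem the answer depends on the rank of $P_{XY}$. Linear dependence of the rows is the \emph{weak independence} of Berger and Yeung \cite{BY}, which also governs perfect privacy \cite{CMM}. The same kernel is used to extract randomness from generalized Santha--Vazirani sources by Beigi, Etesami and Gohari \cite{BEG} and by Beigi, Bogdanov, Etesami and Guo \cite{BBEG}. We adapt their martingale extractor.

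\smallskip
\noindent\textbf{Contributions.}
We consider finite-alphabet i.i.d.\ sources with $H(X|Y)>0$. When the rows of $P_{XY}$ are independent, we prove a form of Gallager's bound for \emph{all} stable encoders, linear or not. At rate $H(X|Y)$, the least possible instability at small linear scales is then exactly half of the codeword. When the rows are dependent, we construct stable codes of rate $H(X|Y)$. The main step is a way to run linearly many martingale extractors on one sequence so that, in the worst case, each symbol is read by boundedly many of them. For almost every $P_{XY}$ on given alphabets, it follows that $H(X|Y)$ is achievable with $(1,O(1))$-stable encoders if and only if $|\cX|>|\cY|$. If also $H(Y|X)>0$, we find the rate region for two stable encoders. It need not be closed.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:results} the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} works out examples, and Section~\ref{sec:future} describes what remains open. Two estimates are deferred to the appendix.

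\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d.\ with law $P_{XY}$ on a finite set $\cX\times\cY$, where both marginals have full support. We assume throughout that
\[
R_0\triangleq H(X|Y)>0 .
\]
A code consists of an encoder $f_n:\cX^n\to\{0,1\}^{m_n}$ and a decoder $g_n:\{0,1\}^{m_n}\times\cY^n\to\cX^n$. A rate $R$ is \emph{$(D_n,D_n')$-achievable} if there are codes such that
\[
m_n/n\to R,\qquad \Pr\bigl[g_n(f_n(X^n),Y^n)\ne X^n\bigr]\to0,
\]
and $f_n$ satisfies \eqref{eq:stable} on all of $\cX^n$ for all large $n$. We allow $m_n=nR+o(n)$ so that, without \eqref{eq:stable}, the achievable rates are exactly $R\ge R_0$. Note that a $(1,\lambda)$-stable encoder is $(D,\lambda D)$-stable for every $D$.

In the two-encoder problem, $X^n$ and $Y^n$ are encoded separately at rates $R_1$ and $R_2$. The decoder must recover both from the two codewords with vanishing error probability.

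\subsection{Notations}

We write $\log$ for the binary logarithm, $h_2$ for the binary entropy, $z_+=\max(z,0)$, and $\oplus$ for addition modulo two. We set $\sgn0=1$. Bold letters such as $\bx$ and $\bX$ denote sequences of length $n$.

The \emph{rows} of $P_{XY}$ are the vectors $P_{XY}(x,\cdot)$, $x\in\cX$. They are linearly dependent exactly when the kernel
\[
\mathcal K\triangleq\bigl\{\phi:\cX\to\mathbb R\ :\ \E[\phi(X)\,|\,Y]=0\bigr\}
\]
is nonzero. Define
\[
\sigma\triangleq\min_{\phi\ne0}\frac{\|\E[\phi(X)|Y]\|_2}{\|\phi(X)\|_2},
\qquad
\kappa\triangleq1-\sum_xP_X(x)^2 .
\]
Then $\sigma>0$ if and only if the rows are independent. Also $\sigma<1$, since otherwise $X$ would be a function of $Y$.

Let $\mathcal L_\epsilon(\by)\triangleq\{\bx:P(\bx|\by)\ge2^{-n(R_0+\epsilon)}\}$. This set has at most $2^{n(R_0+\epsilon)}$ elements. By Chebyshev's inequality, $\Pr[\bX\in\mathcal L_\epsilon(\bY)]\to1$ whenever $\epsilon\sqrt n\to\infty$. The \emph{threshold decoder} outputs the element of $\mathcal L_\epsilon(\by)$ with the received codeword, if there is exactly one.

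\section{Converse and achievability bounds}\label{sec:results}

We treat the two regimes of \cite{WG}.
\begin{itemize}
\item[(i.)] \textit{Linear regime.} For $d_1>0$, let $d_2^*(d_1)$ be the infimum of those $d_2$ for which $R_0$ is $(nd_1,nd_2)$-achievable.
\item[(ii.)] \textit{Sublinear regime.} Fix integers $1\le D_n=o(n)$. For $\lambda>0$, let $R^*(\lambda)$ be the infimum of the $(D_n,\lambda D_n)$-achievable rates.
\end{itemize}

\begin{theorem}[Rank dichotomy in the linear regime]\label{thm:linear}
There is a constant $C$, depending only on $P_{XY}$, such that the following hold for $0<d_1\le1/4$.
\begin{itemize}
\item[(a)] If the rows of $P_{XY}$ are linearly independent, then
\[
\frac{R_0}{2}\ \le\ d_2^*(d_1)\ \le\ \frac{R_0}{2}+C\sqrt{d_1\log(1/d_1)} .
\]
\item[(b)] If they are linearly dependent, then $d_2^*(d_1)\le C\,d_1\log\log(1/d_1)$.
\end{itemize}
\end{theorem}

Thus the limit of $d_2^*(d_1)$ as $d_1\to0$ is either $R_0/2$ or $0$. The first value corresponds to the distance between two independent random bin indices.

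\begin{theorem}[Rank dichotomy in the sublinear regime]\label{thm:sub}
There are constants $c,\lambda_0>0$, depending only on $P_{XY}$, such that the following hold.
\begin{itemize}
\item[(a)] If the rows are linearly independent, then for every $\lambda>0$, every $(D_n,\lambda D_n)$-achievable rate $R$ satisfies
\begin{equation}\label{eq:gallager}
R_0\ \le\ R\,h_2\Bigl(\frac{1-\sigma^{2\kappa\lambda/R}}{2}\Bigr).
\end{equation}
Moreover, for $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:expgap}
\frac{R_0}{2\ln2}\,\sigma^{4\kappa\lambda/R_0}\ \le\ R^*(\lambda)-R_0\ \le\ 2^{-c\lambda}.
\end{equation}
\item[(b)] If the rows are linearly dependent, then $R^*(\lambda)-R_0\le2^{-2^{c\lambda}}$ for $\lambda\ge\lambda_0$.
\item[(c)] If every row is a linear combination of the other rows, then $R_0$ is $(1,\lambda_0)$-achievable. In particular, $R^*(\lambda)=R_0$ for $\lambda\ge\lambda_0$.
\end{itemize}
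\end{theorem}

Part (c) includes the case of constant $Y$, which is the setting of \cite{MM}, with no restriction on the nondegenerate law $P_X$.

\begin{corollary}[Generic sources]\label{cor:generic}
Suppose that $|\cX|\ge2$ and that all entries and all maximal minors of $P_{XY}$ are nonzero. Then $H(X|Y)$ is $(1,\lambda)$-achievable for some finite $\lambda$ if and only if $|\cX|>|\cY|$.
\end{corollary}

Indeed, if $|\cX|\le|\cY|$, the rows are independent and \eqref{eq:gallager} excludes $R=R_0$. Otherwise any $|\cY|$ rows span $\mathbb R^{\cY}$, so part (c) applies.

For two encoders, call $(R_1,R_2)$ \emph{stably achievable} if for every $d_2>0$ there is $d_1>0$ such that the pair is achievable with both encoders $(nd_1,nd_2)$-stable. Let $\mathcal R_{\rm SW}$ be the Slepian--Wolf region
\[
R_1\ge H(X|Y),\qquad R_2\ge H(Y|X),\qquad R_1+R_2\ge H(X,Y).
\]

\begin{theorem}[Two stable encoders]\label{thm:two}
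Assume $H(X|Y)>0$ and $H(Y|X)>0$. A pair $(R_1,R_2)$ is stably achievable if and only if it lies in $\mathcal R_{\rm SW}$ and satisfies
\begin{itemize}
\item $R_1>H(X|Y)$, if the rows of $P_{XY}$ are linearly independent;
\item $R_2>H(Y|X)$, if the columns of $P_{XY}$ are linearly independent.
\end{itemize}
Every pair in $\mathcal R_{\rm SW}$ with $R_1>H(X|Y)$ and $R_2>H(Y|X)$ is achievable with $(1,\lambda)$-stable encoders, for some $\lambda$ depending on the pair and on $P_{XY}$.
\end{theorem}

For an invertible $P_{XY}$ satisfying these assumptions, stability excludes the two corner points, although every point strictly between them remains achievable.

\section{Proofs}\label{sec:proofs}

\subsection{Independent rows: a noise sensitivity converse}

At rate $R_0$, most codeword bits must be almost independent of $\bY$. When $\sigma>0$, only noise-sensitive functions of $\bX$ have this property. We make this precise using the tensorization of singular values, as in \cite{Wit}. For $0\le v\le1$, let
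\begin{equation}\label{eq:Phi}
\Phi(v)\triangleq h_2\Bigl(\frac{1-\sqrt v}{2}\Bigr)=1-\frac1{2\ln2}\sum_{i\ge1}\frac{v^i}{i(2i-1)} .
\end{equation}
The series shows that $\Phi$ is concave and strictly decreasing.

\begin{lemma}\label{lem:converse}
Suppose that $\sigma>0$ and that $R$ is $(nd_1,nd_2)$-achievable. If $0<\tau\le1-\sigma^2$ and $\kappa\tau<d_1$, then
\[
R_0\le R\,\Phi\Bigl(\bigl(1-2d_2/R\bigr)_+^{\,r(\tau)}\Bigr),
\qquad r(\tau)\triangleq\frac{\ln\sigma^2}{\ln(1-\tau)} .
\]
\end{lemma}

\begin{proof}
Let $T:L^2(P_X)\to L^2(P_Y)$ be conditional expectation. Choose an orthonormal eigenbasis $\phi_0=1,\phi_1,\dots,\phi_{|\cX|-1}$ of $T^*T$. The functions $T\phi_a$ are orthogonal and have norm at least $\sigma$, and $T\phi_0=1$. The products $\phi_{\mathbf a}(\bx)=\prod_i\phi_{a_i}(x_i)$ form an orthonormal basis of $L^2(P_X^n)$. Let $|\mathbf a|$ count the nonzero entries of $\mathbf a$.

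Write $m=m_n$, and let $\chi_j=\sum_{\mathbf a}\hat\chi_j(\mathbf a)\phi_{\mathbf a}$ be the $j$th bit of $f_n$, viewed as a $\pm1$-valued function. By Parseval's identity, there is a random variable $J$ with
\[
\Pr[J=s]=\frac1m\sum_{j=1}^m\sum_{|\mathbf a|=s}\hat\chi_j(\mathbf a)^2 .
\]
The orthogonality of the $T\phi_a$ gives
\[
\frac1m\sum_j\E\bigl[\E[\chi_j|\bY]^2\bigr]\ge\E\,\sigma^{2J}.
\]
Since $H(\chi_j|\bY)=\E\,\Phi(\E[\chi_j|\bY]^2)$, Fano's and Jensen's inequalities yield
\begin{equation}\label{eq:fano}
nR_0-o(n)\le H(f_n(\bX)|\bY)\le\sum_jH(\chi_j|\bY)\le m\,\Phi\bigl(\E\,\sigma^{2J}\bigr).
\end{equation}

Obtain $\tilde\bX$ from $\bX$ by resampling each symbol from $P_X$, independently with probability $\tau$. The distance $d_H(\bX,\tilde\bX)$ is binomial with mean $n\kappa\tau$, so it is at most $nd_1$ with probability $1-o(1)$. Stability gives
\[
\E(1-\tau)^J=\frac1m\sum_j\E\bigl[\chi_j(\bX)\chi_j(\tilde\bX)\bigr]
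=1-\frac2m\E\,d_H\bigl(f_n(\bX),f_n(\tilde\bX)\bigr)\ge1-\frac{2d_2}R-o(1).
\]
As $r(\tau)\ge1$, convexity gives $\E\,\sigma^{2J}\ge(\E(1-\tau)^J)^{r(\tau)}$. Substitute into \eqref{eq:fano} and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
Apply Lemma~\ref{lem:converse} with $R=R_0$. Since $\Phi(v)<1$ for $v>0$, we get $d_2\ge R_0/2$.

For the upper bound we use standard random linear hashing. Take $\epsilon=n^{-1/3}$ and $m=\lceil n(R_0+2\epsilon)\rceil$. Let $f_n(\bx)=\bigoplus_iv_{i,x_i}$, where the vectors $v_{i,a}$ are independent and uniform in $\{0,1\}^m$. For $\bx\ne\bx'$, the difference $f_n(\bx)\oplus f_n(\bx')$ is uniform. Hence the mean error probability of the threshold decoder tends to zero.

This difference depends only on the positions where $\bx$ and $\bx'$ differ and on their symbols there. For $d_H(\bx,\bx')\le nd_1$ there are at most $2^{n\xi}$ such patterns, where $\xi=h_2(d_1)+2d_1\log|\cX|$. By Hoeffding's inequality, each gives weight above $m/2+\sqrt{\xi nm}$ with probability at most $e^{-2\xi n}$. With probability $1-o(1)$ none does. Thus $d_2^*(d_1)\le R_0/2+\sqrt{\xi R_0}$.
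\end{proof}

\begin{proof}[Proof of the converse bounds in Theorem~\ref{thm:sub}(a)]
Two sequences within distance $nd_1$ are joined by at most $\lceil nd_1/D_n\rceil$ steps of length at most $D_n$. Their codewords are therefore within distance $\lambda nd_1+\lambda D_n$. So $R$ is $(nd_1,nd_2)$-achievable whenever $d_2>\lambda d_1$. In Lemma~\ref{lem:converse}, let $d_1\downarrow\kappa\tau$ and $d_2\downarrow\lambda\kappa\tau$. Then let $\tau\to0$. Since
\[
(1-2\lambda\kappa\tau/R)^{r(\tau)}\longrightarrow\sigma^{4\kappa\lambda/R},
\]
we obtain \eqref{eq:gallager}. The lower bound in \eqref{eq:expgap} follows from $\Phi(v)\le1-v/(2\ln2)$ and $R\ge R_0$.
\end{proof}

\subsection{Reduction to masks}

A sparse parity check wastes rate because it is biased given $\bY$. We remove this bias by adding bits, computed stably from $\bX$, which the decoder cannot predict. This is a conditional version of the use of nonlinear checks in \cite{MM}.

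\begin{definition}[Mask]\label{def:mask}
A sequence of maps $B=B^{(n)}:\cX^n\to\{0,1\}^n$ is a \emph{mask with constant $A\ge2$ and bias $\eta\in[0,1]$} if
\begin{gather}
d_H(B(\bx),B(\bx'))\le A\sqrt{n\,d_H(\bx,\bx')}\quad\text{for all }n,\bx,\bx',\label{eq:holder}\\
\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\E\Bigl|\E\bigl[(-1)^{B_j(\bX)}\,\big|\,\bY\bigr]\Bigr|\le\eta .\label{eq:bias}
\end{gather}
\end{definition}

An $A$-Lipschitz map satisfies \eqref{eq:holder}. No independence among the bits $B_j$ is required. Define the \emph{overlap}
\[
\theta(\bx,\bx')\triangleq1-\frac2n\,d_H(B(\bx),B(\bx')).
\]

Given any map $B:\cX^n\to\{0,1\}^n$, we define a random encoder. Fix $R>0$ and an integer $\ell\ge2$. Put $k=\lceil R\rceil+1$, and let $nR\le m\le kn$. Choose the following objects independently.
\begin{itemize}
\item For $i\le n$ and $a\in\cX$, let $v_{i,a}$ be the sum modulo two of $\ell$ independent uniformly chosen unit vectors of $\{0,1\}^m$.
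\item For $s=1,\dots,4$, let $\Pi_s:\{0,1\}^n\to\{0,1\}^m$ concatenate $k$ copies of its input, apply a uniformly chosen permutation of the $kn$ positions, and keep the first $m$.
\end{itemize}
Set
\begin{equation}\label{eq:encoder}
F(\bx)\triangleq\bigoplus_{i=1}^nv_{i,x_i}\ \oplus\ \bigoplus_{s=1}^4\Pi_sB(\bx).
\end{equation}
Every realization of $F$ satisfies
\begin{equation}\label{eq:Fstable}
d_H(F(\bx),F(\bx'))\le2\ell\,d_H(\bx,\bx')+4k\,d_H(B(\bx),B(\bx')).
\end{equation}

\begin{lemma}[Collision probabilities]\label{lem:collision}
Let $Q(\bx,\bx')=\Pr[F(\bx)=F(\bx')]$, and put
\[
\alpha=\frac{R^2}{32e|\cX|},\qquad\beta=k\,e^{-4\alpha\ell/k}.
\]
For fixed $R$ and $\ell$, the following estimates hold uniformly in $B$, $m$, $\bx$ and $\bx'$.
\begin{itemize}
\item[(a)] $\displaystyle\sum_{\bx':\,1\le d_H(\bx,\bx')\le\alpha n}Q(\bx,\bx')=O(1/n)$.
\item[(b)] If $d_H(\bx,\bx')>\alpha n$, then $Q(\bx,\bx')\le O(n^5)\,2^{-m}\exp\bigl(\beta n\,\theta(\bx,\bx')^4\bigr)$.
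\end{itemize}
\end{lemma}

\begin{lemma}[Concentration of the overlap]\label{lem:overlap}
Let $B$ be a mask with constant $A$ and bias $\eta$, and put $c_A=\frac18(4A)^{-4}$. If $\bX'$ is a conditionally independent copy of $\bX$ given $\bY$, then
\[
\E\exp\bigl(c_An\,\theta(\bX,\bX')^4\bigr)\le2^{n\eta+o(n)} .
\]
\end{lemma}

Both lemmas are proved in the appendix.

\begin{proposition}[Reduction to masks]\label{prop:mask}
There is a constant $C_1$, depending only on $P_{XY}$, with the following property. For every mask $B$ with constant $A$ and bias $\eta\le1/2$, there are codes of rate $R_0+\eta$ with vanishing error probability such that
\[
d_H(f_n(\bx),f_n(\bx'))\le C_1(\log A)\,d_H(\bx,\bx')+C_1\,d_H(B(\bx),B(\bx'))\quad\text{for all }\bx,\bx'.
\]
\end{proposition}

\begin{proof}
Use \eqref{eq:encoder} with $R=R_0$, and use the threshold decoder with a fixed $0<\epsilon\le1/4$. Every $\bx'\in\mathcal L_\epsilon(\bY)$ satisfies $1\le2^{n(R_0+\epsilon)}P(\bx'|\bY)$. By the union bound and Lemma~\ref{lem:collision}, the error probability averaged over $F$ is at most
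\begin{equation}\label{eq:error}
o(1)+O(n^5)\,2^{n(R_0+\epsilon)-m}\;\E\exp\bigl(\beta n\,\theta(\bX,\bX')^4\bigr).
\end{equation}
Choose $\ell=O(\log A)$ so that $\beta\le c_A$, and take $m=\lceil n(R_0+\eta+2\epsilon)\rceil$. By Lemma~\ref{lem:overlap}, \eqref{eq:error} tends to zero. For each $n$, fix a realization whose error is at most the average. The constants in \eqref{eq:Fstable} do not depend on $\epsilon$, so we may let $\epsilon\to0$ sufficiently slowly with $n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sub}(a)]
This is the usual sparse parity-check construction. Take $B\equiv0$ and $\ell=\lfloor\lambda/2\rfloor$, with $\lambda$ so large that $\ell\ge2$ and $\beta\log e\le1/2$. The expectation in \eqref{eq:error} equals $e^{\beta n}$. The preceding argument shows that $R_0+\beta\log e$ is $(1,\lambda)$-achievable, and $\beta$ decays exponentially in $\lambda$.
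\end{proof}

\subsection{Masks from return times}\label{sec:return}

Fix a nonzero $\phi\in\mathcal K$, and let $\cX_\phi=\{x:\phi(x)\ne0\}$. Choose an integer
\[
b\ge\frac{\max_x|\phi(x)|}{\min_{x\in\cX_\phi}|\phi(x)|}.
\]
Let $\cF$ be the $\sigma$-field generated by $\bY$ and the indicators $\mathbf 1\{X_i\in\cX_\phi\}$, $i\le n$. Given $\cF$, the symbols $X_i$ are independent. Moreover, $\E[\phi(X_i)|\cF]=0$, because $\phi\in\mathcal K$ and $\phi$ vanishes outside $\cX_\phi$. By Jensen's inequality, it suffices to verify \eqref{eq:bias} with $\cF$ in place of $\bY$.

Call a word $u\in\cX^b$ \emph{active} if $u\in\cX_\phi^b$. For an active $u$ and any $z\in\cX^b$, define
\[
\psi_u(z)\triangleq\frac1b\sum_{i=1}^b\frac{\phi(z_i)}{\phi(u_i)}\prod_{j\ne i}\mathbf 1\{z_j=u_j\}.
\]
For every block $Z$ of $b$ consecutive source symbols,
\begin{equation}\label{eq:psi}
\psi_u(u)=1,\qquad|\psi_u|\le1,\qquad\E[\psi_u(Z)\,|\,\cF]=0 .
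\end{equation}
The second property holds because at most one summand is nonzero when $z\ne u$. The third holds because each summand is a product of conditionally independent factors, one of which has conditional mean zero.

Cut $\bx$ into $N=\lfloor n/b\rfloor$ words $u^1,\dots,u^N$, ignoring the remainder. For each $t$ such that $u^t$ is active, define
\begin{equation}\label{eq:martingale}
M_{t,t}=0,\qquad
M_{t,s}=M_{t,s-1}+\bigl(\sgn M_{t,s-1}-M_{t,s-1}\bigr)\,\psi_{u^t}(u^s)\quad(t<s\le N),
\end{equation}
and put $G_t(\bx)=\sgn M_{t,N}$. If $u^t$ is inactive, put $G_t(\bx)=0$.

The recursion is a variant of the update $M\mapsto M+(1-|M|)\psi/2$ of \cite{BBEG}. The new point is that the function $\psi$ is chosen by the starting word. Each martingale then stops no later than the first return of that word, so the martingales running at any given time all have different starting words.

\begin{lemma}[Return-time extractor]\label{lem:return}
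Let $p=\min_xP_X(x)$ and $\rho=P_X(\cX_\phi)^b$.
\begin{itemize}
\item[(a)] Changing one symbol of $\bx$ changes at most $|\cX|^b+1$ entries of $G(\bx)$.
\item[(b)] $\sum_{t=1}^N\E\bigl|\E[G_t(\bX)|\cF]\bigr|\le p^{-b}$.
\item[(c)] The events $\{G_t(\bX)\ne0\}$ belong to $\cF$, are independent, and have probability $\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
For $|M|\le1$ we have $|\sgn M-M|=1-|M|$. Thus \eqref{eq:psi} gives $|M_{t,s}|\le1$ by induction. If $s>t$ and $u^s=u^t$, then $M_{t,s}\in\{-1,1\}$, and the recursion is constant from then on.

Suppose that a symbol in word $s$ is changed. Entries $G_t$ with $t>s$ are unaffected. So is $G_t$ with $t<s$, if $u^t$ occurs again strictly between $t$ and $s$. The remaining indices are $t=s$ and, for each word in $\cX^b$, its last occurrence before $s$. This proves (a).

On the event that $u^t$ is active, which belongs to $\cF$, each increment in \eqref{eq:martingale} has mean zero given $\cF$ and the preceding words. Hence $\E[M_{t,N}|\cF]=0$ on this event. Also $|G_t-M_{t,N}|\le1$, and $G_t=M_{t,N}$ if $u^t$ occurs again. Therefore
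\[
\E\bigl|\E[G_t|\cF]\bigr|\le\Pr[u^s\ne u^t\text{ for all }t<s\le N]\le(1-p^b)^{N-t}.
\]
Summing over $t$ proves (b). Part (c) holds because $G_t\ne0$ exactly when $u^t$ is active.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}(c)]
By hypothesis, $\{\phi\in\mathcal K:\phi(x)=0\}$ is a proper subspace of $\mathcal K$ for every $x$. Finitely many proper subspaces cannot cover $\mathcal K$, so we may choose $\phi$ with no zeros. Then every word is active. Form $B$ by repeating each bit $\mathbf 1\{G_t=-1\}$ exactly $b$ times and padding with fewer than $b$ zeros. By Lemma~\ref{lem:return}, $B$ is a mask of bias zero, with Lipschitz constant $b(|\cX|^b+1)$. Apply Proposition~\ref{prop:mask}.
\end{proof}

\subsection{Dependent rows: removing the zeros}

If $\phi$ has zeros, a positive fraction of the entries of $G$ vanish. We gather the nonzero entries with a sorting network. We use the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}: for every $K\ge2$ there is a sorting network on $K$ wires with $O(\log K)$ layers, each consisting of comparators on disjoint pairs of wires.

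\begin{lemma}\label{lem:sort}
Put $\eta_K=e^{-\rho K/8}$. There is a constant $A_1\ge2$, independent of $n$ and $K$, such that for every integer $K\ge2$ there are maps $G^K:\cX^n\to\{-1,0,1\}^n$ with the following properties.
\begin{itemize}
\item[(a)] $d_H(G^K(\bx),G^K(\bx'))\le A_1(\log K)\,d_H(\bx,\bx')$.
\item[(b)] The zero set of $G^K(\bX)$ is $\cF$-measurable, and $\sum_j\E\bigl|\E[G^K_j(\bX)|\cF]\bigr|\le A_1$.
\item[(c)] For fixed $K$, with probability tending to one, $G^K(\bX)$ has at most $2\eta_Kn$ zeros.
\end{itemize}
\end{lemma}

\begin{proof}
Split $G$ into $\lfloor N/K\rfloor$ groups of $K$ entries, discarding the remainder. Sort each group by decreasing absolute value with the network, where a comparator does nothing in case of a tie. Keep the first $\lceil\rho K/2\rceil$ outputs of the group and repeat them cyclically to fill $bK$ positions. Concatenate the results and pad with fewer than $bK$ zeros to obtain $G^K$. Each entry of $G$ is used at most $\lceil2b/\rho\rceil$ times.

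For (a), compare two runs of the network on inputs that differ in one entry. A comparator cannot increase the Hamming distance between two binary vectors. So, at every layer, the absolute values in the two runs differ on at most one wire. All comparators of the layer except possibly one therefore act by the same permutation in both runs. The exceptional comparator already has a differing input, so the number of differing wires increases by at most one per layer. The outputs thus differ in $O(\log K)$ entries. Now use Lemma~\ref{lem:return}(a) and the triangle inequality.

For (b), the routing depends only on the zero set of $G$, which is $\cF$-measurable. By Lemma~\ref{lem:return}(b), the sum is at most $\lceil2b/\rho\rceil p^{-b}$.

For (c), a group contributes a zero only if it has fewer than $\rho K/2$ nonzero entries. By the Chernoff bound, this has probability at most $\eta_K$. These events are independent across groups, so the law of large numbers applies.
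\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}(b)]
Take $K$ with $2\eta_K\le1/2$. By Lemma~\ref{lem:sort}, $B_j=\mathbf 1\{G^K_j=-1\}$ defines a mask with Lipschitz constant $A_1\log K$ and bias $2\eta_K$. By Proposition~\ref{prop:mask}, the rate $R_0+2e^{-\rho K/8}$ is $(1,C_2\log K)$-achievable, where $C_2$ does not depend on $K$. Choose $K=\lfloor2^{\lambda/C_2}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
We combine the maps $G^K$ into a mask of bias zero. Let $K_r=2^{2^r}$ for $r\ge0$. Let $V_r(\bx)$ be the set of positions $j$ for which $r$ is the least index with $G_j^{K_r}(\bx)\ne0$. Put $U_0=V_0$. For $r\ge1$, let $U_r$ consist of the $\lfloor2\eta_{K_{r-1}}n\rfloor$ smallest elements of $V_r$, or all of $V_r$ if it has fewer. Define
\[
B_j=\begin{cases}\mathbf 1\{G_j^{K_r}=-1\},&j\in U_r\text{ for some }r,\\0,&\text{otherwise.}\end{cases}
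\]

\emph{Bias.} Fix $s\ge0$, and let $W$ be the set of positions outside $U_0\cup\dots\cup U_s$. The sets $U_r(\bX)$ are $\cF$-measurable, so Lemma~\ref{lem:sort}(b) gives
\[
\sum_j\E\bigl|\E[(-1)^{B_j}|\cF]\bigr|\le(s+1)A_1+\E|W|.
\]
For $r\ge1$, the set $V_r$ is contained in the zero set of $G^{K_{r-1}}$. By Lemma~\ref{lem:sort}(c), with probability tending to one, $U_r=V_r$ for all $r\le s$ and $|W|\le2\eta_{K_s}n$. The upper limit in \eqref{eq:bias} is thus at most $2\eta_{K_s}$ for every $s$, so it is zero.

\emph{Stability.} Let $d_H(\bx,\bx')=w\ge1$, and mark the sets belonging to $\bx'$ with a prime. For $s\ge0$, let $\mathcal E$ be the set of positions at which $G^{K_r}(\bx)$ and $G^{K_r}(\bx')$ differ for some $r\le s$. Lemma~\ref{lem:sort}(a) gives $|\mathcal E|\le A_12^{s+1}w$. If $B_j(\bx)\ne B_j(\bx')$, then
\[
j\in\mathcal E\ \cup\ \bigcup_{r\le s}(U_r\triangle U_r')\ \cup\ \bigcup_{r>s}(U_r\cup U_r').
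\]
Inserting or deleting one element of $V_r$ changes $U_r$ by at most two elements, so $|U_r\triangle U_r'|\le2|V_r\triangle V_r'|$. For $r\le s$, the sets $V_r\triangle V_r'$ lie in $\mathcal E$, and each position belongs to at most two of them. Hence
\[
d_H(B(\bx),B(\bx'))\le5|\mathcal E|+4n\sum_{r\ge s}\eta_{K_r}
\le10A_12^sw+\frac{4n\,\eta_{K_s}}{1-e^{-\rho/8}} .
\]
Take the least $s$ with $\eta_{K_s}\le w/n$. Either $s=0$, or $2^s=2\log K_{s-1}$ with $K_{s-1}<(8/\rho)\ln(n/w)$. In both cases,
\begin{equation}\label{eq:loglog}
d_H(B(\bx),B(\bx'))\le A_2\,w\log\log(4n/w)
\end{equation}
for a constant $A_2$. This implies \eqref{eq:holder}, because $\log\log(4z)=O(\sqrt z)$ for $z\ge1$.

Proposition~\ref{prop:mask} now gives codes of rate $R_0$ whose encoders satisfy \eqref{eq:loglog} with a larger constant. The function $z\log\log(4/z)$ is increasing on $(0,1/4]$ and is at most $2z\log\log(1/z)$ there. The claim follows, with one sequence of codes serving for all $d_1$.
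\end{proof}

\subsection{Two encoders}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Necessity.} Membership in $\mathcal R_{\rm SW}$ is the Slepian--Wolf converse \cite{SW}. Suppose that the rows are independent and $R_1=H(X|Y)$. A decoder that knows $\bY$ can compute the second codeword. Theorem~\ref{thm:linear}(a) therefore forces $d_2\ge H(X|Y)/2$ for the first encoder, whatever $d_1>0$ is. The condition on the columns is symmetric.

\emph{The two edges.} Let $(R_1,R_2)\in\mathcal R_{\rm SW}$ have $R_1=H(X|Y)$, and suppose that the rows are dependent. Then $R_2\ge H(Y)$. Encode $\bY$ using Theorem~\ref{thm:sub}(c) with constant side information, padding with zeros if necessary. Encode $\bX$ using Theorem~\ref{thm:linear}(b), and decode successively. The other edge is symmetric.

\emph{The remaining pairs.} Let $R_1>H(X|Y)$, $R_2>H(Y|X)$ and $R_1+R_2\ge H(X,Y)$. Section~\ref{sec:return} gives a Lipschitz mask of bias zero for each of the two sources, with constant side information. Let $A$ be a common constant for these masks.

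Use them in two independent encoders of the form \eqref{eq:encoder}, with parameters $R=R_i$ and lengths $m_i=\lceil n(R_i+\epsilon)\rceil$, where $0<\epsilon\le1$. Write $Q_i,\theta_i,\alpha_i,\beta_i$ for the associated quantities. Choose $\ell$, independently of $\epsilon$, so large that
\[
2\beta_1,\,2\beta_2\le c_A,\qquad\beta_1\log e<R_1-H(X|Y),\qquad\beta_2\log e<R_2-H(Y|X).
\]
The decoder looks for a unique matching pair in the set $\mathcal L$ defined by
\[
P(\bx,\by)\ge2^{-n(H(X,Y)+\epsilon)},\quad
P(\bx|\by)\ge2^{-n(H(X|Y)+\epsilon)},\quad
P(\by|\bx)\ge2^{-n(H(Y|X)+\epsilon)} .
\]
Its mean error probability is at most
\[
o(1)+\E\sum_{(\bx',\by')\in\mathcal L\setminus\{(\bX,\bY)\}}Q_1(\bX,\bx')\,Q_2(\bY,\by').
\]

Call $\bx'$ \emph{near} if $d_H(\bX,\bx')\le\alpha_1n$ and \emph{far} otherwise, and likewise for $\by'$. By Lemma~\ref{lem:collision}(a), each $Q_i$ sums to $1+O(1/n)$ over the near sequences, including the true one. Thus the incorrect pairs with both components near contribute $O(1/n)$.

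For each $\by'$, at most $2^{n(H(X|Y)+\epsilon)}$ sequences $\bx'$ have $(\bx',\by')\in\mathcal L$. By Lemma~\ref{lem:collision}(b) and $|\theta_1|\le1$, the pairs with $\bx'$ far and $\by'$ near contribute at most
\[
O(n^5)\,2^{-n(R_1-H(X|Y)-\beta_1\log e)}=o(1).
\]
The opposite case is symmetric.

Finally, the pairs with both components far contribute at most
\[
O(n^{10})\,2^{n(H(X,Y)+\epsilon)-m_1-m_2}\;
\E\exp\bigl(\beta_1n\,\theta_1(\bX,\bX')^4+\beta_2n\,\theta_2(\bY,\bY')^4\bigr),
\]
where $(\bX',\bY')$ is an independent copy of $(\bX,\bY)$. By Cauchy--Schwarz and Lemma~\ref{lem:overlap} with constant side information, the expectation is $2^{o(n)}$. This contribution is therefore at most $2^{-n\epsilon+o(n)}$.

By \eqref{eq:Fstable}, both encoders are $(1,\lambda)$-stable with $\lambda$ independent of $\epsilon$. Fix good realizations and let $\epsilon\to0$ sufficiently slowly.
\end{proof}

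\section{Numerical evaluations}\label{sec:num}

Let $X$ be a uniform bit, and let $Y$ be its output through a binary symmetric channel with crossover probability $q\in(0,1/2)$. Then $\sigma=1-2q$ and $\kappa=1/2$, so \eqref{eq:gallager} becomes
\[
h_2(q)\le R\,h_2\Bigl(\frac{1-(1-2q)^{\lambda/R}}2\Bigr).
\]
This is exactly Gallager's bound for parity checks of weight $\lambda/R$, now valid for arbitrary stable encoders. For $q=0.11$, where $R_0\approx0.4999$, it gives the following values, rounded down.
\begin{center}
\begin{tabular}{c|ccccc}
$\lambda$&1&2&3&4&5\\\hline
lower bound on $R^*(\lambda)$&1&0.576&0.521&0.507&0.502
\end{tabular}
\end{center}
At rate $R_0$, Theorem~\ref{thm:linear} requires $d_2>0.2499$ for every $d_1>0$.

Now replace $X$ by $(X,U)$, where $U$ is any nonconstant bit independent of $(X,Y)$. Every row becomes proportional to another row. By Theorem~\ref{thm:sub}(c), the rate $h_2(q)+H(U)$ is $(1,\lambda)$-achievable for some finite $\lambda$. Compressing an unrelated source together with $X$ thus removes the penalty, however small its entropy is.

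For an example with no proportional rows, let $X$ be uniform on $\{0,1,2\}$, and let $Y$ be binary with $\Pr[Y=1|X=x]=(1+x)/4$. Then $\phi=(1,-2,1)$ lies in $\mathcal K$, so Theorem~\ref{thm:sub}(c) applies. One may take $b=2$, and one source symbol then changes at most $10$ entries of $G$.

\section{Future work}\label{sec:future}

Suppose that the rows are dependent but some row lies outside the span of the others. We have not determined whether the doubly exponential gap in Theorem~\ref{thm:sub}(b) vanishes at a finite $\lambda$, or whether the factor $\log\log(1/d_1)$ in Theorem~\ref{thm:linear}(b) is needed. The simplest instance has $X$ uniform on $\{-1,0,1\}$ and $Y=|X|$. The rerouting problem that arises there resembles memoryless worker--task assignment \cite{BKPTW}. It would also be useful to find efficient decoders for the codes constructed here.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:collision}}

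Let $w=d_H(\bx,\bx')\ge1$ and $\nu=2\ell w$. Then
\begin{equation}\label{eq:difference}
F(\bx)\oplus F(\bx')=S_\nu\oplus\bigoplus_{s=1}^4\Pi_s\bigl(B(\bx)\oplus B(\bx')\bigr),
\end{equation}
where $S_\nu$ is a sum of $\nu$ independent uniform unit vectors. The five summands are independent.

(a) The integer $\nu$ is even and at least $4w$. By Fourier inversion on $\{0,1\}^m$, every $z$ satisfies
\[
\Pr[S_\nu=z]\le2^{-m}\sum_{i=0}^m\binom mi\Bigl(1-\frac{2i}m\Bigr)^{4w}=\Pr[S_{4w}=0]\le\Bigl(\frac{4w}m\Bigr)^{2w}.
\]
For the last step, if $S_{4w}=0$, the $4w$ draws can be grouped into equal pairs. There are at most $(4w)^{2w}$ pairings, and each succeeds with probability $m^{-2w}$. Conditioning on the $\Pi_s$ gives the same bound for $Q(\bx,\bx')$.

At most $(e|\cX|n/w)^w$ sequences lie at distance $w$ from $\bx$. Since $m\ge nR$, the sum in (a) is at most
\[
\sum_{1\le w\le\alpha n}\Bigl(\frac{w}{2\alpha n}\Bigr)^w\le\frac1{2\alpha n}\sum_{w\ge1}w\,2^{-(w-1)}=\frac2{\alpha n}.
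\]

(b) We dominate the law of each summand in \eqref{eq:difference} by a multiple of a product law. Let $\nu'$ be Poisson with mean $\nu$. By Stirling's bound, $\Pr[\nu'=\nu]\ge1/(e\sqrt\nu)$. So the law of $S_\nu$ is at most $e\sqrt\nu$ times that of $S_{\nu'}$. The coordinates $Z$ of $S_{\nu'}$ are i.i.d.\ with $\E(-1)^Z=e^{-2\nu/m}$.

A binary type class of length $kn$ has probability at least $1/(kn+1)$ under the i.i.d.\ law of its own type. Hence a uniformly permuted vector has law at most $kn+1$ times this i.i.d.\ law, and the bound persists when coordinates are discarded. For each of the last four summands, the dominating law has $\E(-1)^Z=\theta$, where $\theta=\theta(\bx,\bx')$. Consequently,
\[
Q(\bx,\bx')\le e\sqrt\nu\,(kn+1)^4\Bigl(\frac{1+e^{-2\nu/m}\theta^4}2\Bigr)^m .
\]
If $w>\alpha n$, then $m\le kn$ gives $me^{-2\nu/m}\le\beta n$. Together with $\nu\le2\ell n$ and $1+z\le e^z$, this proves (b).\qed

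\subsection*{Proof of Lemma~\ref{lem:overlap}}

McDiarmid's inequality \cite{McD} states that a $1$-Lipschitz function of $n$ independent variables, in the Hamming metric, deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/n}$. Apply it to the distance from a set $\mathcal S$, whose mean we call $a$. If $\mathcal S'$ is at distance at least $d$ from $\mathcal S$, then
\begin{equation}\label{eq:twosets}
\Pr[\mathcal S]\Pr[\mathcal S']\le\exp\Bigl(-\frac{2a^2+2(d-a)_+^2}n\Bigr)\le e^{-d^2/n}.
\end{equation}

The pairs $(X_i,X_i')$ are i.i.d. By \eqref{eq:holder}, changing $d$ of them changes $\theta=\theta(\bX,\bX')$ by at most $4A\sqrt{d/n}$. Let $\mu$ be a median of $\theta$. Apply \eqref{eq:twosets} to $\{\theta\le\mu\}$ and $\{\theta\ge\mu+s\}$, and similarly to the lower tail. This gives
\begin{equation}\label{eq:tail}
\Pr[|\theta-\mu|\ge s]\le4\exp\bigl(-ns^4/(4A)^4\bigr).
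\end{equation}
Since $\theta$ is bounded, it follows that $\mu-\E\theta\to0$. Conditional independence and \eqref{eq:bias} give
\[
0\le\E\theta=\frac1n\sum_j\E\Bigl[\E\bigl[(-1)^{B_j(\bX)}\,\big|\,\bY\bigr]^2\Bigr]\le\eta+o(1),
\]
so $|\mu|\le\eta+o(1)$.

Put $Z=n(\theta-\mu)^4/(4A)^4$. Then $0\le Z\le n$, and $\Pr[Z\ge z]\le4e^{-z}$ by \eqref{eq:tail}. Integrating the tail gives $\E e^Z\le1+4n$. Since $\theta^4\le8(\theta-\mu)^4+8\mu^4$,
\[
\E e^{c_An\theta^4}\le(1+4n)\exp\bigl(n\mu^4/(4A)^4\bigr)\le2^{n\eta+o(n)} ,
\]
as required.\qed

\end{document}
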